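\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ab}{\bar\alpha}
\newcommand{\out}{\hat\imath}
\DeclareMathOperator{\LL}{LL}

\title{The Sample Complexity of Two-Phase Pure Exploration\\ in Infinitely-Armed Bandit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to find, with probability $1-\delta$, an arm within $\eps$ of the top-$\alpha$ fraction of an unknown reservoir. A two-phase algorithm draws a pool of $n$ arms and then pulls only those. Aziz et al.\ (2018) asked whether such algorithms need $\log^2\frac1\delta$ pulls. We determine their cost as a function of the pool size. Writing $n_0=\log\delta/\log(1-\alpha)$ for the size below which the task is impossible, we
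(1)~prove that the minimax expected number of pulls is $\Theta\big(\frac{n}{\eps^2}\log\frac{n}{n-n_0}\big)$ for every $n>n_0$;
(2)~give nearly matching non-asymptotic bounds for each individual reservoir when $n\le2n_0$;
(3)~find the exact leading constant for each reservoir when the pool is nearly minimal or $\alpha$ is small; and
(4)~show that for $\eps=0$ a small pool can force $\log^2\frac1\delta$ pulls, or any higher power.
\end{abstract}

\section{Introduction}

A learner facing infinitely many arms spends two resources. It draws arms from a reservoir, and it pulls them to learn their means. When the arms are classifiers, for instance, the first resource is training and the second is testing. Aziz, Anderton, Kaufmann and Aslam (2018) considered a goal that needs no assumption on the tail of the reservoir: return, with probability $1-\delta$, an arm within $\eps$ of the top-$\alpha$ fraction.

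Their algorithm has two phases. It draws $\frac1\alpha\log\frac2\delta$ arms and then runs best-arm identification on this pool. Each phase contributes a factor $L=\log\frac1\delta$, so their upper bound grows like $L^2$ while their lower bound grows like $L$. They left open whether any two-phase algorithm avoids the square. Later algorithms have a better dependence on $L$, but no known lower bound sees the size of the pool.

That size is the substance of the question, because a two-phase algorithm with a huge pool can imitate any other algorithm. At the other extreme, a pool of fewer than $n_0=\log\delta/\log(1-\alpha)$ arms misses the top fraction too often. We show that for every $n>n_0$ the optimal expected number of pulls, in the worst case over reservoirs, is
\begin{equation}\label{eq:law}
\Theta\left(\frac{n}{\eps^2}\,\log\frac{n}{n-n_0}\right).
\end{equation}
A pool one percent larger than $n_0$ therefore gives $L/(\alpha\eps^2)$, which is optimal even with unlimited arms. The natural choice that leaves half of the error to each phase, $(1-\alpha)^n\approx\delta/2$, costs an unavoidable extra factor $\log L$. The square is forced only when $(n-n_0)/n$ is polynomially small in $\delta$.

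The reason is that the second phase does not need confidence $\delta$. If every top arm is overlooked independently with probability $\rho$, then all are overlooked with probability $(1-\alpha+\alpha\rho)^n$. This equals $\delta$ when $\rho$ is of order $p=(n-n_0)/n$, the fraction of spare arms. We prove that this accounting is achievable and cannot be improved, reservoir by reservoir. The second phase costs about as much as best-arm identification in the pool at error probability $p$, with the top few arms left unresolved. When $p\to0$ the cost is asymptotic to
\[
n\log\frac1p\int\frac{dG(x)}{d(x,\mu^*+\eps)},
\]
where $G$ is the reservoir, $\mu^*$ is its largest mean and $d$ is the Kullback-Leibler divergence. For $\eps=0$ the gaps at the top of the pool shrink as $n$ grows, and the price of a small pool becomes polynomial in $L$.

Section~\ref{sec:setup} sets up the problem and reviews earlier work. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} presents the algorithm, and the matching results are collected in Section~\ref{sec:compare}. The remaining proofs are in the appendix.

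\section{Pure Exploration with a Finite Pool}\label{sec:setup}

\subsection{Setup, Assumptions, and Notation}

An arm with mean $x\in\Theta$ yields i.i.d.\ rewards with density $f_x$. We write $d(x,y)$ for the Kullback-Leibler divergence from $f_x$ to $f_y$.

\begin{assumption}
The densities $(f_x)_{x\in\Theta}$ form a one-parameter natural exponential family, $\Theta$ is its open interval of means, and each $f_x$ is $1$-sub-Gaussian.
\end{assumption}

Bernoulli rewards and unit-variance Gaussian rewards qualify. Fix a compact interval $I\subset\Theta$ of length $|I|>0$. The constants $c,C$, and those hidden in $\asymp$, depend only on the family and on $I$ unless we say otherwise. The variance is continuous and positive on $I$, so for $x,y\in I$,
\begin{equation}\label{eq:kl}
d(x,y)\asymp(x-y)^2,\qquad \mathrm{Var}_x\big(\log(f_x/f_y)\big)\le C\,d(x,y).
\end{equation}

A \emph{reservoir} $G$ is a compactly supported law on $\Theta$. Let $G^{-1}(u)=\inf\{x:G(x)\ge u\}$ and $\mu^*=G^{-1}(1)$. Whenever we measure the cost of an algorithm on $G$, we assume the following. It plays no role in correctness.

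\begin{assumption}\label{ass:G}
$G$ is supported in $I$ and $\mu^*+\eps\in I$.
\end{assumption}

Throughout, $0<\alpha\le\frac12$, $0<\delta\le\frac14$ and $\eps\ge0$. We set
\[
L=\log\frac1\delta,\qquad \kappa=\log\frac1{1-\alpha},\qquad \ab=\frac{\alpha}{1-\alpha},\qquad n_0=\frac L\kappa\ge2,
\]
and note that $\alpha\le\kappa\le1.4\alpha$ and $\kappa\le\ab\le1.5\kappa$. For an integer $n>n_0$ we set
\[
p=1-\frac{n_0}{n},\qquad \lambda=\log\frac ep,\qquad s=\kappa np,\qquad\text{so that}\quad \delta=(1-\alpha)^ne^{s}.
\]
Finally, $\LL(x)=\log\log(e^e+x)$.

\subsection{Objective and Generic Algorithm}

\paragraph{Two-phase algorithms.} The first phase draws $n$ arms whose means $\mu_1,\dots,\mu_n$ are i.i.d.\ from $G$. The means can be learned only through rewards. The second phase pulls these arms adaptively, possibly at random, stops after $\tau$ pulls and returns an arm $\out$. Drawing an arm early reveals nothing, so every algorithm that uses at most $n$ arms can be put in this form.

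\paragraph{Correctness.} An algorithm is \emph{correct} if, for every reservoir $G$,
\[
\P_G\big(\tau<\infty,\ \mu_{\out}\ge G^{-1}(1-\alpha)-\eps\big)\ge1-\delta.
\]
When $\eps=0$ we require this only for atomless reservoirs, since a tie can never be confirmed. Let $T_n(G)$ be the infimum of $\E_G[\tau]$ over correct algorithms with a pool of size $n$. Let $T_n^{\max}$ be the infimum of $\sup_G\E_G[\tau]$, where $G$ ranges over reservoirs satisfying Assumption~\ref{ass:G}.

\paragraph{Complexity of a pool.} Sort the pool as $\mu_{(1)}\ge\dots\ge\mu_{(n)}$. For $1\le j<n$ define
\[
H_j=\sum_{i=2}^n\frac1{d\big(\mu_{(i\vee(j+1))},\ \mu_{(1)}+\eps\big)}\in(0,\infty],
\]
and put $H_j=H_{n-1}$ for $j\ge n$. Thus $H_1$ is the usual complexity of best-arm identification in the pool. In $H_j$ the top $j$ arms are treated as if they had rank $j+1$, so $H_j$ is nonincreasing in $j$.

\subsection{Related Work}

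The objective is due to Roy Chaudhuri and Kalyanakrishnan (2017) and to Aziz et al.\ (2018). In the worst case their bounds are $\Omega(L/(\alpha\eps^2))$ and, up to lower-order logarithms, $O(L^2/(\alpha\eps^2))$. Roy Chaudhuri and Kalyanakrishnan (2019) obtained $O((L/\alpha+L^2)/\eps^2)$. Gong and Sellke (2023) obtained $O(L\log(1/\alpha)/(\alpha\eps^2))$ expected pulls, with an algorithm that draws a large multiple of $n_0$ arms and then goes on drawing. Following Grossman and Moshkovitz (2016), they also studied a hard limit on the number of pulls. Our limit is on the number of arms.

Zhao et al.\ (2023) showed that Sequential Halving with budget $T$ returns an arm below $\mu_{(K)}-\eps$ with probability at most $\exp(-\tilde\Theta(K\eps^2T/n))$, simultaneously for all $K$. This is the closest predecessor of our Lemma~\ref{lem:rank}, and it already replaces the second factor $L$ by powers of $\log n$. Our version has no such loss and adapts to the gaps. Katz-Samuels and Jamieson (2020) and de Heide et al.\ (2021) study related objectives with many good arms. Malloy et al.\ (2013), Chandrasekaran and Karp (2014) and Jamieson et al.\ (2016) treat two-point reservoirs.

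We borrow several ideas. Separating search from verification is due to Karnin (2016). Iterated-logarithm confidence bounds, with unequal confidence levels for the leader and the other arms, appear in Jamieson et al.\ (2014) and Simchowitz et al.\ (2017). Recommending a randomly chosen past pull is from Bubeck et al.\ (2011). Our lower bounds change the measure, as in Kaufmann et al.\ (2016). However, we do not pass to the relative entropy of the whole history, because we must track the small excess of the error over $(1-\alpha)^n$. The exact constants involve tests of power one (Robbins and Siegmund, 1974) and a reduction to one arm in the spirit of Lee and Valiant (2021).

\section{Lower Bound}\label{sec:lower}

\subsection{Sample complexity lower bound}

\begin{theorem}\label{thm:lower}
Let $n>n_0$ and $1\le j<n$. The first two bounds hold whenever the bracket is positive.
\begin{enumerate}
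\item[(i)] $\displaystyle T_n(G)\ge\E_G[H_j]\left(\log\frac{\alpha n}{j}-\frac{\log(e^s-1)}{j}-5\right)$.
\item[(ii)] If $j+1\ge2\alpha n$, then $\displaystyle T_n(G)\ge\E_G[H_j]\left(\frac{L-4-\log\sqrt j}{\alpha n}-\sqrt{\frac2{j+1}}\right)$.
\item[(iii)] If $\eps>0$ and $G$ is a point mass, then $T_n(G)\ge c\,n\eps^{-2}\log(1/p)$.
\end{enumerate}
\end{theorem}

Part (i) carries the dependence on the pool size. Since $\alpha n\ge s/(2p)$, the choice $j=\lceil s\rceil$ makes its bracket at least $\log(1/p)-8$. (Use $e^s-1\le2s$ when $s\le1$, and $j\le2s$ otherwise.)

\subsection{Proof of Theorem~\ref{thm:lower}}

We plant better arms in the reservoir, and we are free to choose which arms they impersonate. Suppose that the arms carry hidden i.i.d.\ labels $U_i\sim R$ and have means $q(U_i)\in I$. Suppose also that $q\le\theta-\eps$ holds $R$-almost surely, where $\theta\in I$. Let $N_i$ be the number of pulls of arm $i$, and let $Z_i$ be the sum of $\log(f_{q(U_i)}/f_\theta)$ over its rewards. The next lemma is proved in Appendix~\ref{app:plant}.

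\begin{lemma}\label{lem:plant}
Let $a_0,a_1\ge0$ satisfy $\int a_0\,dR=1-\alpha$ and $\int a_1\,dR=\alpha$. Define
\[
W=a_0(U_{\out})\prod_{i\ne\out}\big(a_0(U_i)+a_1(U_i)e^{-Z_i}\big)
\]
when $\tau<\infty$, and $W=\prod_ia_0(U_i)$ otherwise. Every correct algorithm has $\E_R[W]\le\delta$.
\end{lemma}

\paragraph{Conditioning on the top of the pool.} Write $\mu_i=q(U_i)$, with $q(w)=G^{-1}(1-w)$ and uniform labels $U_i$. Condition on the smallest label being $u$ and the $(j+1)$-th smallest being $v$. To apply the lemma, we realize this conditional law inside an i.i.d.\ model. Let
\[
R=\tfrac1n\big[\delta_u+(j-1)\,\mathrm{Unif}(u,v)+\delta_v+(n-j-1)\,\mathrm{Unif}(v,1)\big],
\]
where $\delta_u,\delta_v$ are point masses. Let $A$ be the event that the four parts are drawn exactly $1$, $j-1$, $1$ and $n-j-1$ times. Then $\P_R(\cdot\mid A)$ is the required conditional law. Denote its expectation by $\bar\E$.

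The sequence $\varphi(k)=e^{-k}k^k/k!$ decreases from $\varphi(0)=1$. It is at least $e^{-k}$, and at least $1/(e\sqrt k)$ for $k\ge1$. Hence
\begin{equation}\label{eq:pi}
\pi:=\P_R(A)=\frac{\varphi(1)^2\varphi(j-1)\varphi(n-j-1)}{\varphi(n)}\ge\max\big(e^{-2j},\,e^{-3}/\sqrt j\big).
\end{equation}

Put $\theta=q(u)+\eps$ and $h(w)=M\wedge\big(1/d(q(w\vee v),\theta)\big)$ for a finite $M>0$. Write $h_i=h(U_i)$, $h_*=\max h=h(v)$, and
\[
\bar H=n\int h\,dR=\bar\E\sum_ih_i\ge(j+1)h_*,\qquad H=\bar H-h_*\ge\bar H/2.
\]
As $M\to\infty$, $H$ increases to $\bar\E[H_j]$. It therefore suffices to prove (i) and (ii) with $t=\bar\E[\tau]$ on the left and $H$ in place of $\E_G[H_j]$, and then to average over $(u,v)$. We may assume $t<\infty$.

Since $h_i\,d(\mu_i,\theta)\le1$, Wald's identity gives $\bar\E\sum_ih_iZ_i\le t$. Given the labels, Ville's inequality gives $\P(Z_i<-x)\le e^{-x}$, so the negative part $Z_i^-$ has second moment at most $2$. Thus $\bar\E[h_{\out}Z_{\out}^-]\le(2\bar\E\sum_ih_i^2)^{1/2}\le(2h_*\bar H)^{1/2}$, and
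\begin{equation}\label{eq:D}
D:=\bar\E\sum_{i\ne\out}h_iZ_i\le t+\bar H\sqrt{2/(j+1)}\le t+2H.
\end{equation}

\paragraph{Part (i).} Take $a_0=1-\alpha$ and $a_1=\alpha nh/\bar H$. Then $\Pi=W/(1-\alpha)^n$ satisfies $\Pi\ge1$ and $\E_R\Pi\le e^s$. Therefore $\pi\,\bar\E[\Pi-1]\le e^s-1$, and
\[
\bar\E\log\Pi\le s':=\log\big(1+(e^s-1)/\pi\big).
\]
The function $\psi(z)=\log(1+\ab nh_*e^{-z}/\bar H)$ is convex. Let $J=\bar\E\sum_{i\neq\out}h_i/h_*$, so that $Jh_*\ge H$ and $J\ge j$. Concavity of the logarithm, followed by Jensen's inequality for $\psi$, gives
\[
s'\ge\bar\E\sum_{i\ne\out}\frac{h_i}{h_*}\psi(Z_i)\ge J\,\psi\Big(\frac{D}{Jh_*}\Big).
\]
Solving for $D$ and using $\bar H\le2Jh_*$,
\[
\frac{D}{Jh_*}\ge\log\frac{\alpha n}{2J(e^{s'/J}-1)}.
\]
The map $x\mapsto x(e^{s'/x}-1)$ is decreasing, and $(1+x)^{1/j}-1\le x^{1/j}$. With \eqref{eq:pi} this yields $J(e^{s'/J}-1)\le e^2j(e^s-1)^{1/j}$. So $D/(Jh_*)$ exceeds the bracket in (i) by at least $2$. The claim follows from $Jh_*\ge H$ and \eqref{eq:D}.

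\paragraph{Part (ii).} Take $a_1=\alpha nh/\bar H\le\frac12$ and $a_0=1-a_1$. For $a\in[0,1]$ we have $1-a+ae^{-z}\ge e^{-az}$, so Jensen's inequality gives
\[
\delta\ge\pi\,\bar\E[W]\ge\frac\pi2\exp(-\alpha nD/\bar H).
\]
By \eqref{eq:pi}, $D\ge\bar H(L-4-\log\sqrt j)/(\alpha n)$. Now use \eqref{eq:D} and $\bar H\ge H$.

\paragraph{Part (iii).} No conditioning is needed. Let $G$ be the point mass at $x$ and assume $t=\E_G\tau<\infty$. Take $\theta=x+\eps$, $a_0=1-\alpha$ and $a_1=\alpha$, and let $D=\E_G\sum_{i\ne\out}Z_i$. Lemma~\ref{lem:plant} and Jensen's inequality give
\[
\ab e^{-D/(n-1)}\le e^{s/(n-1)}-1\le\ab\,\frac{n-n_0}{n-1},
\]
where the last step uses convexity and $e^\kappa-1=\ab$. As $n_0\ge2$ and $n\ge3$,
\[
D\ge(n-1)\log\frac{n-1}{n-n_0}\ge\frac n3\log\frac1p\ge\frac{n_0}3.
\]
Write $d=d(x,\theta)$. We have $-Z_{\out}\le(\sum_i(Z_i-N_id)^2)^{1/2}$, so Wald's identities and \eqref{eq:kl} give $D\le dt+\sqrt{Cdt}$. Since $D\ge2/3$, this forces $dt\ge cD$. \qed

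\section{Algorithm and Upper Bound}\label{sec:upper}

\subsection{The algorithm}

The second phase, \texttt{Ladder}, takes a tolerance $\eps$, a level $\rho\in(0,1]$, a rank $1\le j<n$ and an integer $b_0\ge1$. It compares a candidate with a ladder of thresholds. The $k$-th threshold fails with probability exponentially small in $k$, and fewer than $k$ arms may remain above it.

For an arm sampled $t\ge b$ times, with empirical means $\hat\mu(\cdot)$, the \emph{index at level $z$} is
\[
\min_{b\le t'\le t}\big(\hat\mu(t')+r_z(t')\big),\qquad
r_z(t)=\sqrt{\frac{4\big(z+2\log(2+\log_2(t/b))\big)}{t}}.
\]

\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm} \texttt{Ladder}$(\eps,\rho,j,b_0)$. For attempts $m=0,1,2,\dots$, set
\[
b=2^mb_0,\qquad B=nb,\qquad \rho_m=\rho\,\big(2(m+2)^2\big)^{-1/j},\qquad y=2\log(2/\rho_m),
\]
and run the following steps. Each step uses fresh samples.
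\begin{enumerate}
\item \emph{Search.} Pull every arm $b$ times. Then, $B$ times in a row, pull an arm with the largest index at level $3$. Choose one of these $B$ pulls uniformly and call its arm $a$.
\item \emph{Estimate.} Pull $a$ another $B$ times, with average $\hat x$. Set $\theta_k=\hat x+\eps-\sqrt{2ky/B}$.
\item \emph{Verify.} Pull every other arm $b$ times, and use indices at level $y$. Call $k\ge2j-1$ \emph{violated} if at least $k$ arms other than $a$ have index above $\theta_k$. While some $k$ is violated, pull $k$ such arms once each. Abandon the attempt if this loop would exceed $B$ pulls. If no $k$ is violated, \textbf{return} $a$.
\end{enumerate}}}
\medskip

\subsection{Correctness}

On any fixed pool, the error decays geometrically in the number of arms that would have to be overlooked. The proof is in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
For every pool and every $K$ with $4j-3\le K\le n$, \texttt{Ladder} returns an arm with mean below $\mu_{(K)}-\eps$ with probability at most $\rho^K$.
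\end{lemma}

\begin{lemma}\label{lem:correct}
If $\rho=p/3$ and $j\le j_-:=\lceil s/(9\lambda)\rceil$, then \texttt{Ladder} is correct.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:upper} below, the algorithm stops almost surely if $\eps>0$ or $G$ is atomless. Let $K\sim\mathrm{Bin}(n,\alpha)$ count the arms with uniform label $U_i\le\alpha$. These arms have mean at least $G^{-1}(1-\alpha)$. By Lemma~\ref{lem:rank}, the error probability given the labels is at most $\rho^{K-4(j-1)}$, a bound that is trivial when $K\le4j-4$. Its expectation is
\[
\rho^{-4(j-1)}(1-\alpha)^n(1+\ab\rho)^n\le(1-\alpha)^ne^{s/2+s/2}=\delta,
\]
because $\log(1/\rho)\le1.1\lambda$ and $\ab n\rho\le s/2$.
\end{proof}

\subsection{Sample Complexity of \texttt{Ladder}}

For a fixed pool let $g_i=\eps+\mu_{(1)}-\mu_{(i\vee(j+1))}$, $g=g_1$ and $\Gamma=\sum_{i=1}^ng_i^{-2}$. The following bound is proved in Appendix~\ref{app:upper}.

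\begin{theorem}\label{thm:upper}
On every pool with $g>0$, the expected number of pulls of \texttt{Ladder} is at most an absolute constant times
\[
nb_0+\Gamma\left(\log\frac e\rho+\LL\Big(\frac{n}{\Gamma g^2}\Big)+\frac1j\LL\Big(\frac{\Gamma}{nb_0}\Big)\right).
\]
\end{theorem}

We use two tunings. First let $\eps>0$, $j=1$ and $b_0=\lceil\eps^{-2}\rceil$. Then $\Gamma\le n/g^2\le nb_0$. Since $\LL(x)\le Cx$ for $x\ge1$, on every pool
\begin{equation}\label{eq:worst}
\E[\tau]\le Cn\lceil\eps^{-2}\rceil\log(e/\rho).
\end{equation}
Second, let $\rho=p/3$, $j=j_-$ and $b_0=1$. Under Assumption~\ref{ass:G} we have $\Gamma\asymp H_j\ge cn$. Also $n/(\Gamma g^2)\le n/j\le9\lambda/(\alpha p)$. Hence, for every $\eps\ge0$,
\begin{equation}\label{eq:inst}
\E_G[\tau]\le C\,\E_G\Big[H_{j_-}\Big(\lambda+\LL(1/\alpha)+\frac{\LL(H_{j_-}/n)}{j_-}\Big)\Big].
\end{equation}

\subsection{Comparison and Discussion}\label{sec:compare}

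We first obtain the law \eqref{eq:law}, uniformly in all parameters.

\begin{theorem}\label{thm:minimax}
For $0<\eps\le|I|$ and every $n>n_0$,
\[
T_n^{\max}\asymp\frac{n}{\eps^2}\log\frac{n}{n-n_0}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(iii). If $n\le2n_0$ then $p\le\frac12$, and the upper bound is Lemma~\ref{lem:correct} together with \eqref{eq:worst}. Otherwise use only $\lfloor2n_0\rfloor$ arms, of which a fraction at least $\frac13$ are spare. This costs $Cn_0/\eps^2$, and $n_0\le n\log(1/p)$.
\end{proof}

The pool of Aziz et al., $n=\lceil\frac1\alpha\log\frac2\delta\rceil$, has $s\asymp1+\alpha L$ and $p\asymp\alpha+1/L$. The best second phase for it therefore takes
\[
\Theta\Big(\frac{L}{\alpha\eps^2}\log\big(e\min(1/\alpha,L)\big)\Big)
\]
pulls in the worst case. The same factor $\lambda$ governs each individual reservoir.

\begin{theorem}\label{thm:instance}
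There are absolute constants $C_0,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $n_0<n\le2n_0$ and $j_+=\lceil C_0s/\lambda\rceil$. Then
\[
c\,\lambda\,\E_G[H_{j_+}]\ \le\ T_n(G)\ \le\ C\big(\lambda+\LL(1/\alpha)\big)\,\E_G[H_{j_-}].
\]
The lower bound holds for all $\eps\ge0$. The upper bound holds for $\eps\ge\delta$, and \texttt{Ladder} attains it without knowing $G$.
\end{theorem}

\begin{proof}
If $\lambda\ge14$, apply Theorem~\ref{thm:lower}(i) with $j=\lceil4s/\lambda\rceil<n$. When $j=1$ use $e^s-1\le se^s$, and when $j\ge2$ use $j\le s$. In both cases the bracket is at least $\log\frac1{2p}-\frac\lambda4-5\ge\frac\lambda4$.

If $\lambda<14$, apply part (ii) with $j=\lceil2\alpha n\rceil-1\le2s/p\le C_0s/\lambda$. Since $L/1.4\le\alpha n\le2L$, the bracket is at least $\frac14$ once $L$ is large enough. In either case $H_j\ge H_{j_+}$.

For the upper bound, $\eps\ge\delta$ gives $\LL(H_{j_-}/n)\le C\log(eL)$. Also $L\le s/p$ gives $\log(eL)\le s+\lambda\le10j_-\lambda$. So the last term of \eqref{eq:inst} is $O(\lambda)$.
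\end{proof}

The term $\LL(1/\alpha)$ is absorbed by $\lambda$ when $p=O(1/\log\frac1\alpha)$. This includes the pool of Aziz et al.\ under their condition $\delta\le\alpha$. The two sides then differ only by constant factors, one in front and one in the rank $j$.

For exact constants, consider a single arm and a randomized stopping time $\sigma\in\{0,1,\dots,\infty\}$ for its rewards. Stopping means that the arm is dismissed. Define
\[
V_G(\rho)=\inf\Big\{\int\E_x[\sigma]\,dG(x):\ \P_{\mu^*+\eps}(\sigma<\infty)\le\rho\Big\}.
\]

\begin{theorem}\label{thm:exact}
Fix $\eps>0$ and $G$. Let $\delta\to0$, with $\alpha$ and $n>n_0$ allowed to depend on $\delta$.
\begin{enumerate}
\item[(a)] If $p\to0$, then $\displaystyle T_n(G)=(1+o(1))\,n\log\frac{n}{n-n_0}\int\frac{dG(x)}{d(x,\mu^*+\eps)}$.
\item[(b)] If $\alpha\to0$ and $p\to p_\infty\in(0,1)$, then $T_n(G)=(1+o(1))\,n\,V_G(p_\infty)$.
\end{enumerate}
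\end{theorem}

The proof is in Appendix~\ref{app:exact}. The algorithms that approach the limit in (a) do not depend on $G$. Those in (b) are tuned to $G$, but remain correct on every reservoir. The main sum in the lower bound of Aziz et al.\ is a Riemann sum for $1/\alpha$ times the integral in (a). So their complexity term has the right form, and a small pool multiplies it by $\log\frac1p$.

Finally let $\eps=0$. Let $G_\beta$ be the $\mathrm{Beta}(1,\beta)$ law mapped onto $I$ by an increasing affine map. Its mass within $x$ of the top is proportional to $x^\beta$.

\begin{theorem}\label{thm:beta}
Let $\eps=0$, $\delta\le\delta_0$ and $r=n-n_0$, so that $\lambda=\log(en/r)$. Allow constants to depend also on $\alpha$ and $\beta$. If $C\log n\le r\le n_0$, then
\[
T_n(G_\beta)\asymp
\begin{cases}
r\,(n\lambda/r)^{2/\beta}&\text{if }\beta<2,\\
n\lambda^2&\text{if }\beta=2,\\
n\lambda&\text{if }\beta>2.
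\end{cases}
\]
If instead $\kappa r\le\log(\alpha n)-5$, then $T_n(G_\beta)=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:beta}. Here $n\asymp L$. For the uniform reservoir the cost is $L^2\lambda^2/r$. Since $T_n$ is nonincreasing in $n$, order $\log^2\frac1\delta$ pulls are unavoidable exactly when there are $O((\log\log\frac1\delta)^2)$ spare arms. With $L^\gamma$ spare arms, $0<\gamma<1$, and $\beta<2$, the cost is $L^{\gamma+2(1-\gamma)/\beta}$ up to powers of $\log L$. This exponent can take any value above $1$.

\section{Conclusion}

The cost of two-phase exploration is set by the fraction $p$ of spare arms, which takes the place of $\delta$ as the confidence level of the second phase. This gives the worst-case cost for every pool size and settles the question of Aziz et al. For $\eps>0$ the square is avoidable unless $p$ is polynomially small in $\delta$, but a tight pool does cost $\log\log\frac1\delta$. For $\eps=0$ it can cost far more.

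Two refinements are not settled here. We have not found the exact constant when $\alpha$ and $p$ both stay bounded away from zero. Theorem~\ref{thm:instance} also leaves a constant factor in the rank, and a factor $\log\log\frac1\alpha$ when $p$ is large. We expect the latter to be governed by gap entropy, as in the finite case (Aronow et al., 2026; Yao et al., 2026).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
P.~M.~Aronow, N.~Kallus and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

M.~Aziz, J.~Anderton, E.~Kaufmann and J.~Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. \emph{ALT}, 2018.

S.~Bubeck, R.~Munos and G.~Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. \emph{Theoretical Computer Science}, 2011.

K.~Chandrasekaran and R.~Karp. Finding a most biased coin with fewest flips. \emph{COLT}, 2014.

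R.~de Heide, J.~Cheshire, P.~M\'enard and A.~Carpentier. Bandits with many optimal arms. \emph{NeurIPS}, 2021.

X.-Y.~Gong and M.~Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

O.~Grossman and D.~Moshkovitz. Amplification and derandomization without slowdown. \emph{FOCS}, 2016.

K.~Jamieson, D.~Haas and B.~Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.

K.~Jamieson, M.~Malloy, R.~Nowak and S.~Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.

Z.~Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.

J.~Katz-Samuels and K.~Jamieson. The true sample complexity of identifying good arms. \emph{AISTATS}, 2020.

E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.

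J.~C.~H.~Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}, 2021.

M.~Malloy, G.~Tang and R.~Nowak. The sample complexity of search over multiple populations. \emph{IEEE Transactions on Information Theory}, 2013.

H.~Robbins and D.~Siegmund. The expected sample size of some tests of power one. \emph{Annals of Statistics}, 1974.

A.~Roy Chaudhuri and S.~Kalyanakrishnan. PAC identification of a bandit arm relative to a reward quantile. \emph{AAAI}, 2017.

A.~Roy Chaudhuri and S.~Kalyanakrishnan. PAC identification of many good arms in stochastic multi-armed bandits. \emph{ICML}, 2019.

M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.

J.~Yao, J.~Zhao and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

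Y.~Zhao, C.~J.~Stephens, C.~Szepesv\'ari and K.-S.~Jun. Revisiting simple regret: Fast rates for returning a good arm. \emph{ICML}, 2023.
\par}

\appendix

\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}

Fix a small $\zeta>0$ and generate the arms independently. An arm is \emph{ordinary} with label in $dw$ with probability $(1-\zeta\ab)a_0(w)R(dw)$. It is \emph{planted} with label in $dw$ with probability $(1+\zeta)a_1(w)R(dw)$. These masses sum to one. An ordinary arm has mean $q(w)+\xi$ and a planted arm has mean $\theta+2\zeta+\xi$, where $\xi$ is independent and uniform on $(0,\zeta)$.

The resulting reservoir is atomless. Its planted mass exceeds $\alpha$, so its $(1-\alpha)$-quantile is at least $\theta+2\zeta$. Every ordinary arm is therefore a wrong answer. The algorithm fails on each of the following disjoint events.
\begin{itemize}
\item No arm is planted. As $\zeta\to0$ this has probability tending to $(1-\alpha)^n=\E_R\prod_ia_0(U_i)$.
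\item The planted arms form a given nonempty set $S$, $\tau<\infty$ and $\out\notin S$. We change measure to $\P_R$ and use Fatou's lemma and the continuity of $x\mapsto f_x$. The lower limit of this probability is at least
\[
\E_R\Big[\mathbf 1\{\tau<\infty,\ \out\notin S\}\prod_{i\in S}a_1(U_i)e^{-Z_i}\prod_{i\notin S}a_0(U_i)\Big].
\]
\end{itemize}
These terms sum to $\E_R[W]$. \qed

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Apply the maximal inequality for sub-Gaussian sums on each block $2^lb\le t<2^{l+1}b$. It shows that the index of an arm at level $z$ ever falls below its mean with probability at most
\begin{equation}\label{eq:index}
\sum_{l\ge0}e^{-z}(l+2)^{-2}\le e^{-z}.
\end{equation}
We define these events on the arms' infinite reward sequences, so they are independent.

Let $k=\lceil K/2\rceil\ge2j-1$, and suppose that attempt $m$ returns $a$ with $\mu_a<\mu_{(K)}-\eps$. Then $a$ is not among the $K$ best arms. The event $\theta_k>\mu_a+\eps$ has probability at most $e^{-ky}\le\rho_m^K$. Off this event $\theta_k<\mu_{(K)}$. Since $k$ is not violated, at least $K-k+1\ge K/2$ of the $K$ best arms then have an index below their mean. This has probability at most $2^Ke^{-yK/2}=\rho_m^K$. As $K\ge j$, the total over all attempts is at most
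\[
\sum_{m\ge0}2\rho_m^K\le\rho^K\sum_{m\ge0}(m+2)^{-2}\le\rho^K.
\]
\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Constants here are absolute. Number the arms by decreasing mean, and put $\Delta_i=\mu_1-\mu_i$ and $\omega=\LL(n/(\Gamma g^2))$. The $g_i$ are nondecreasing, so $i\le\Gamma g_i^2$. We first show that an attempt returns an arm with probability at least $\frac34$ whenever
\begin{equation}\label{eq:budget}
B\ge C_1\Gamma(y+\omega),
\end{equation}
where $C_1$ is a large enough constant.

\paragraph{Settling times.} Fix a level $z\ge1$. Let $t_i$ be the first $t\ge b$ at which the index of arm $i$ is at most $\mu_i+g_i/10$. The index is a running minimum, so it stays there.

By \eqref{eq:budget}, $b\ge\Gamma/n$. If $t=v/g_i^2\ge b$ with $v\ge1$, then $t/b\le vn/(\Gamma g^2)$, and so
\[
\log(2+\log_2(t/b))\le C\omega+\log(1+\log_2v).
\]
Thus $r_z(t)\le g_i/20$ once $v\ge C(z+\omega)$. For such $t$ we have $\P(t_i>t)\le e^{-tg_i^2/800}$. Summing over $t$ and $i$,
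\begin{equation}\label{eq:settle}
\E\sum_i(t_i-b)\le C\,\Gamma(z+\omega).
\end{equation}

\paragraph{Search and estimate.} By \eqref{eq:index}, the index of arm $1$ stays at least $\mu_1$ with probability at least $1-e^{-3}$. An arm with $\Delta_i>g/8$ has $g_i\le g+\Delta_i<9\Delta_i$, so on this event it is pulled at most $t_i$ times. By \eqref{eq:settle},
\[
\P(\Delta_a>g/8)\le e^{-3}+C/C_1.
\]
Also $\P(\hat x<\mu_a-g/8)\le e^{-Bg^2/128}\le e^{-C_1/128}$. Assume from now on that neither of these two bad events occurs.

\paragraph{Verify.} Suppose that $k$ is violated, and let $l=\lceil k/2\rceil\ge j$. For $C_1\ge64$ we have $2ky/B\le4\Gamma g_l^2y/B\le g_l^2/16$. Therefore
\[
\theta_k\ge\mu_1+\eps-g_l/2.
\]
Among the $k$ arms pulled, set aside the $l-1$ best. Each remaining arm $i$ has $i\ge l$, so $g_i\ge g_l$.

Each remaining arm also has $\eps+\Delta_i\ge\frac78g_i$. This is clear if $i\ge j+1$. If $i=j$, then the pulled arms include $1,\dots,j$, so $a\ge j+1$. In that case $\Delta_{j+1}\le\Delta_a\le g/8$, and $\eps\ge\frac78g=\frac78g_i$.

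It follows that $\theta_k\ge\mu_i+\frac38g_i$. The index of arm $i$ exceeds $\theta_k$, so the arm has been pulled fewer than $t_i$ times. This holds for $k-l+1\ge k/2$ of the $k$ arms. Hence the loop requires at most $2\sum_i(t_i-b)$ pulls. By \eqref{eq:settle} and Markov's inequality, this exceeds $B$ with probability at most $C/C_1$. For large $C_1$ the failure probabilities add up to at most $\frac14$.

\paragraph{Total cost.} Put $x=\Gamma/(nb_0)$. Since $y=2\log\frac2\rho+\frac2j\log(2(m+2)^2)$, condition \eqref{eq:budget} holds for all $m\ge m_*$, where
\[
2^{m_*}\le C\Big(1+x\Big(\log\frac e\rho+\omega+\frac{\LL(x)}j\Big)\Big).
\]
Attempt $m$ uses at most $5nb_02^m$ pulls. For $m\ge m_*$ it is reached with probability at most $4^{-(m-m_*)}$. The expected total is at most $Cnb_02^{m_*}$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\theta=\mu^*+\eps$. Constants may now depend on $\eps$ and $G$. Note that $n\to\infty$.

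\subsection{A standard test}

For $\theta'\in I$ and $\rho\in(0,1)$ let
\[
\sigma(\theta',\rho)=\inf\big\{t\ge1:\ \hat\mu(t)<\theta',\ \ t\,d(\hat\mu(t),\theta')\ge\log\big((t+1)^2/\rho\big)\big\},
\]
with $d(\cdot,\theta')$ extended by continuity to the endpoints of $\Theta$. By Chernoff's bound and a union bound, this test stops with probability at most $\rho$ under any mean at least $\theta'$.

Let $x\in I$ with $x\le\theta'-\eps/2$, and let $0<\zeta<\eps/4$. Once $t\,d(x+\zeta,\theta')\ge\log((t+1)^2/\rho)$, continuing past time $t$ requires $\hat\mu(t)>x+\zeta$. This has probability at most $e^{-t\zeta^2/2}$. Hence, uniformly in such $x$ and $\theta'$, the expected length is bounded by a constant $C_\rho$, and
\begin{equation}\label{eq:test}
\E_x[\sigma(\theta',\rho)]\le(1+o(1))\frac{\log(1/\rho)}{d(x,\theta')}\qquad\text{as }\rho\to0.
\end{equation}
In particular $V_G$ is finite on $(0,1)$. It is convex by randomization, and hence continuous. Also $V_G(\rho)\ge1-\rho$, since $\P(\sigma=0)\le\rho$.

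\subsection{Lower bounds}

For (a), apply Theorem~\ref{thm:lower}(i) with $j=\lceil s\rceil=o(n)$. The bracket is at least $\log(1/p)-8$. The terms of $H_j$ are bounded and $\mu_{(1)}\to\mu^*$ in probability, so $\E_G[H_j]/n\to\int dG(x)/d(x,\theta)$.

For (b), take correct algorithms with $\E_G\tau<\infty$. Apply Lemma~\ref{lem:plant} with $R=G$, $q(x)=x$, $a_0=1-\alpha$ and $a_1=\alpha$. By Jensen's inequality, $\E_G\sum_{i\ne\out}\log(1+\ab e^{-Z_i})\le s$. For fixed $M$ and small $\alpha$ we have $\log(1+\ab x)\ge(1-\ab M)\,\ab\,(x\wedge M)$. Since $s\le\ab np$,
\begin{equation}\label{eq:trunc}
\frac1n\sum_{i=1}^n\E_G[e^{-Z_i}\wedge M]\le p_\infty+o(1).
\end{equation}

Define a one-arm rule $\sigma$ as follows. Place the arm at a uniform position in a pool whose other arms are simulated from $G$. Run the algorithm, and stop when it will not ask for this arm again. Then $\int\E_x\sigma\,dG(x)=\E_G\tau/n$.

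Let $\Lambda_t$ be the likelihood ratio of $\theta$ to $x$ on the first $t$ rewards of an arm with mean $x\sim G$. For a fixed integer $N$,
\[
\P_\theta(\sigma\le N)=\E[\Lambda_\sigma;\,\sigma\le N]\le\E[\Lambda_\sigma\wedge M]+\sum_{t=0}^N\E[(\Lambda_t-M)_+].
\]
The first term is the left side of \eqref{eq:trunc}. The sum does not depend on the algorithm and vanishes as $M\to\infty$. So $\limsup\P_\theta(\sigma\le N)\le p_\infty$.

Now follow $\sigma$ for $N$ pulls, and switch to a fresh copy of $\sigma(\theta,\eta)$ if it has not stopped. Under $\theta$ this rule stops with probability at most $p_\infty+\eta+o(1)$. By Markov's inequality its cost is at most $(1+C_\eta/N)\E_G\tau/n$. Therefore
\[
\liminf\E_G\tau/n\ge V_G(p_\infty+2\eta)/(1+C_\eta/N).
\]
Let $N\to\infty$ and then $\eta\to0$.

\subsection{Upper bounds}

Fix $0<\eta\le\min(\frac16,\frac\eps8)$. Set $p'=(\kappa/\ab-2\eta)p\ge p/3$ and $\gamma=(1-\alpha)^n\ab n\eta p\le\delta$. Run the following steps, each with fresh samples.
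\begin{enumerate}
\item Run \texttt{Ladder}$(\eta,\eta,1,\lceil\eta^{-2}\rceil)$ on the first $\lceil\sqrt n\rceil$ arms, and call its output $a$.
\item Pull $a$ another $\lceil2\eta^{-2}\log(1/\gamma)\rceil$ times, with average $\hat x$. Set $\hat\theta=\hat x+\eps-\eta$.
\item Apply to every other arm a test that stops with probability at most $p'$ under each mean at least $\hat\theta$. The tests are specified below. If they all stop within $n\lambda/\sqrt\eta$ pulls in total, return $a$.
\item Otherwise, or if no test is specified for this value of $\hat\theta$, return the output of \texttt{Ladder}$(\eps,\eta p,1,\lceil\eps^{-2}\rceil)$ on the whole pool.
\end{enumerate}

\paragraph{Correctness.} Consider any reservoir, and let $K$ be as in Lemma~\ref{lem:correct}. The event $\hat\theta>\mu_a+\eps$ has probability at most $\gamma$. Off this event, an error in step 3 requires the tests of all $K$ top arms to stop. For $K\ge1$, step 4 errs with probability at most $(\eta p)^K$. The total error is thus at most
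\[
\gamma+\E[(p'+\eta p)^K]\le(1-\alpha)^n\big(\ab n\eta p+e^{\ab n(p'+\eta p)}\big)\le(1-\alpha)^ne^{\ab n(p'+2\eta p)}=\delta.
\]

\paragraph{Cost under $G$.} We have $\log(1/\gamma)\le\kappa n+\log\frac1{\eta p}$. Together with \eqref{eq:worst}, this shows that steps 1 and 2 cost $o(n\lambda)$ in both regimes. With probability at least $1-\eta-o(1)$ we have $\mu_a\ge\mu^*-2\eta$ and $|\hat x-\mu_a|\le\eta$, and then $\hat\theta\in[\theta-4\eta,\theta]$.

Let $v$ be the $G$-average of the largest expected test length over these values of $\hat\theta$. Our tests will have $v=O(\lambda)$, with a constant independent of $\eta$. Step 3 costs at most $nv+(\eta+o(1))n\lambda/\sqrt\eta$ in expectation. By Markov's inequality, step 4 is reached with probability $O(\sqrt\eta)+o(1)$. By \eqref{eq:worst} it then costs $O(n\lambda\log\frac e\eta)$. Altogether,
\begin{equation}\label{eq:cost}
\E_G[\tau]\le nv+n\lambda\Big(O\big(\sqrt\eta\log\tfrac e\eta\big)+o(1)\Big).
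\end{equation}

\paragraph{The test for (a).} Use $\sigma(\hat\theta,p')$ when $\hat\theta\in I$. By \eqref{eq:test},
\[
v\le(1+o(1))\log\frac1p\int\frac{dG(x)}{d(x,\theta-4\eta)}.
\]
Insert this in \eqref{eq:cost} and let $\eta\to0$.

\paragraph{The test for (b).} Fix $\rho,\xi>0$ with $\rho+2\xi<p_\infty$. Choose a rule $\sigma_0$ with $\rho_0:=\P_\theta(\sigma_0<\infty)\le\rho$ and cost $v_0\le V_G(\rho)+\xi$. We must make it valid for all means above $\theta$, and for means slightly below.

Let $S_t$ be the sum of the first $t$ rewards. In an exponential family, the likelihood ratio of a mean $x$ to $\theta$ is at most $1$ whenever $(x-\theta)(S_t-t\theta)\le0$. Run fresh copies of $\sigma_0$ one after another, until a copy ends at a total time $t$ with $S_t\le t\theta$. Let $Q\in[1,1/(1-\rho_0)]$ be the expected number of copies started under $\theta$.

Under $\theta$, this rule never stops with probability $Q(1-\rho_0)$. Every copy after the first starts when $S_t>t\theta$. So under any $x\le\theta$ the expected number of copies is at most $Q$, and the cost is at most $Qv_0$.

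Let $\sigma_1$ follow this rule with probability $1/Q$, and stop at time $0$ otherwise. Its cost is at most $v_0$, and $\P_\theta(\sigma_1<\infty)\le\rho$. It stops only when $S_t\le t\theta$, so $\P_x(\sigma_1<\infty)\le\rho$ for all $x\ge\theta$.

Let $\sigma_2$ follow $\sigma_1$ for $N$ pulls, and switch to a fresh copy of $\sigma(\theta-\eps/2,\xi)$ if it has not stopped. Its cost is at most $(1+C_\xi/N)v_0$. The map $x\mapsto\P_x(\sigma_1\le N)$ is continuous. Hence for small enough $\eta$ and all $x\ge\theta-4\eta$,
\[
\P_x(\sigma_2<\infty)\le\rho+2\xi<(1-2\eta)p_\infty=\lim p'.
\]
For small $\delta$ we may therefore use $\sigma_2$ whenever $\hat\theta\ge\theta-4\eta$. In \eqref{eq:cost}, let $\eta\to0$, $N\to\infty$, $\xi\to0$ and $\rho\uparrow p_\infty$, in this order. \qed

\section{Proof of Theorem~\ref{thm:beta}}\label{app:beta}

Let $U_{(1)}<\dots<U_{(n)}$ be the ordered uniform labels. The gaps are
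\[
\Delta_i=\mu_{(1)}-\mu_{(i)}=|I|\,U_{(i)}^{1/\beta}\big(1-Y_i^{1/\beta}\big)\asymp U_{(i)}^{1/\beta}(1-Y_i),\qquad Y_i=U_{(1)}/U_{(i)}.
\]
The variables $U_{(i)}\sim\mathrm{Beta}(i,n-i+1)$ and $1-Y_i\sim\mathrm{Beta}(i-1,1)$ are independent. For $i=2$ this gives $\E[\Delta_2^{-2}]=\infty$, so $\E[H_1]=\infty$. Theorem~\ref{thm:lower}(i) with $j=1$ then proves the last claim.

For $i\ge i_0:=6+8/\beta$, the moments of the Beta law give
\[
\E[\Delta_i^{-2}]\asymp\E[\Delta_i^{-4}]^{1/2}\asymp(n/i)^{2/\beta}.
\]
By \eqref{eq:kl} and Minkowski's inequality, for $i_0\le j<n$,
\[
\E[H_j]\asymp\E[H_j^2]^{1/2}\asymp\sum_{i=1}^n\Big(\frac n{i\vee j}\Big)^{2/\beta}\asymp
\begin{cases}
j\,(n/j)^{2/\beta}&\text{if }\beta<2,\\
n\log(en/j)&\text{if }\beta=2,\\
n&\text{if }\beta>2.
\end{cases}
\]
If $r\ge C\log n$ with $C$ large, then $j_-$ and $j_+\wedge(n-1)$ are both at least $i_0$ and of order $r/\lambda$. For such $j$ we have $\log(en/j)\asymp\lambda$. Since $\LL(x)^2\le C\log(e+x)$, the Cauchy-Schwarz and Jensen inequalities give
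\[
\E\big[H_j\LL(H_j/n)\big]\le C\,\E[H_j]\sqrt{\log(e+\E[H_j]/n)}\le C\lambda\,\E[H_j].
\]
The upper bound \eqref{eq:inst} and the lower bound of Theorem~\ref{thm:instance} therefore agree. They give $T_n(G_\beta)\asymp\lambda\,\E[H_j]$ with $j\asymp r/\lambda$, which is the stated formula. \qed

\end{document}
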